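# The color G norm of periodic white noise: exact asymptotics and a transition in the number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Gaussian white noise with $M$ independent channels on a periodic $N\times N$ image. We compute its color $G$ norm, the dual norm of the coupled total variation, to leading order as $N\to\infty$, uniformly in $M$. Let $A$ be the mean $G$ norm of one channel, and let $B=\sqrt{M\log N/2\pi}$. The color norm is equivalent to $A\,(1+B^4/(27A^4))^{3/4}$ if $B\le b_*A$, and to $B$ otherwise, where $b_*=(6\sin\frac{\pi}{18})^{3/4}$. In particular, three channels have asymptotically the same norm as one. Beyond a threshold $M\asymp\sqrt{\log N}$, the $G$ norm of the noise is asymptotically its $H^{-1}$ norm.

**Key-words:** Color total variation, $G$ norm, white noise, Leighton–Shor theorem.

## 1 Introduction

The model of Rudin, Osher and Fatemi (ROF) [16] extracts a cartoon $u$ from an image $f$ by minimizing

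$$\int|Du|+\frac1{2\lambda}\|f-u\|_{L^2}^2. \tag{1}$$

Meyer [13] observed that the outcome is governed by the dual norm of the total variation, the $G$ norm. Duval, Aujol and Vese [11] developed this theory for $M$ channels, coupled by the Frobenius norm as in [6]. They prove that the cartoon is trivial exactly when $\|f\|_G\le\lambda$ [11, Theorems 2.2 and 3.1]. They also state that oscillating color patterns have a small $G$ norm [11, Proposition 2.2], and they use the $H^{-1}$ norm of Osher, Solé and Vese (OSV) [14] as a Hilbert substitute for it.

We determine how far these statements can be sharpened for white noise. There are two evident lower bounds for its color $G$ norm: the norm $A$ of a single channel, and the $H^{-1}$ norm, whose size is $B=\sqrt{M\log N/2\pi}$. Treating the channels one at a time, as in [11, Proposition 2.1], gives the upper bound $\sqrt M A$. With periodic boundary conditions, we show that the true value is asymptotically $A\,F(B/A)$, where

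$$F(b)=\begin{cases}(1+b^4/27)^{3/4}&\text{if } b\le b_*,\\ b&\text{if } b\ge b_*,\end{cases}\qquad b_*=\Big(6\sin\frac\pi{18}\Big)^{3/4}=1.031\ldots \tag{2}$$

For $0<b<b_*$ this exceeds both evident bounds, and $F$ has a corner at $b_*$.

Norms of noise have been used to select parameters in [5, 17]. For one channel, the order $A\asymp(\log N)^{3/4}$ goes back to the matching theorem of Leighton and Shor [12], and its Gaussian form is due to Ding and Wirth [10]. Leading-order scalar asymptotics were obtained for a linearized model by Otto, Palmieri and Wagner [15], and then for the isoperimetric and matching problems in [7, 8]. The quantity $B$ is the counterpart of the quadratic matching cost [1, 3]. Scalar $L^q$ costs are analyzed in [4] through a martingale problem indexed by scale. These matching and isoperimetric results concern one channel. Here the field is matrix-valued, and its rank decides the answer.

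We also follow the local mean $p\in\mathbb R^{M\times2}$ of a field from coarse to fine scales. Take $A$ as the unit, and let $t\in[0,1]$ label the scale $N^{-t}$. The many channels force $|p|^2$ to grow at rate $b^2$. A single channel forces the largest singular value $s_1$ to grow, somewhere in the image, according to $(s_1^{4/3})'=1$. Our lower bound uses the first mechanism and then the second. Our construction shows that their rates do not add.

The paper is organized as follows. Section 2 gives the definitions and a first bound for many channels. Section 3 states the theorem and proves the lower bound. Section 4 constructs fields that attain it. Section 5 returns to the ROF and OSV models.

## 2 Definitions and properties of the norms

### 2.1 Notations

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ and let $D$ be the unit disc. A field with $m$ channels takes its values in $\mathbb R^{m\times2}$, and its divergence is taken row by row. We write $|\cdot|$ for the Frobenius norm, $\mathcal B_r$ for its closed ball of radius $r$, and $|\cdot|_{op}$ for the operator norm. Constants never depend on $N$ or on the number of channels.

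On $\mathbb T$, and on a disc $U$, we set

$$\|f\|_G=\min\Big\{\|P\|_\infty:\ \operatorname{div}P=f-\textstyle\int f\Big\},\qquad [f]_U=\min\{\|P\|_\infty:\ \operatorname{div}P=f\text{ in }U\}.$$

We abbreviate $[f]=[f]_D$, and we also apply this norm to matrix-valued $f$. By duality, each norm is the supremum of $\langle f,u\rangle$ over smooth $u$ with $\|\nabla u\|_1\le1$. Here $u$ has zero mean in the first case and compact support in the second. Replacing $\|P\|_\infty$ by $\|P\|_2$ defines $\|f\|_{H^{-1}}\le\|f\|_G$.

As in [11, Remark 2.3],

$$\|f\|_G\le C\|f\|_2,\qquad [f]_U\le C\|f\|_2. \tag{3}$$

The same bound holds on any square, for $f$ of zero mean and fields with zero normal trace. The constant is independent of $m$: apply the scalar Sobolev inequality to $|u|$, together with the $L^1$ Poincaré inequality for $u$.

### 2.2 White noise

Let $\xi$ be standard white noise with $m$ channels, on $\mathbb T$ or on $\mathbb R^2$. On the plane, $|\det H|^{1/2}\xi(H\cdot)$ has the same law as $\xi$. If $\mathcal X_1,\dots,\mathcal X_n$ are $\ell$-Lipschitz functions of $\xi$ for the $L^2$ norm, Gaussian concentration gives

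$$\operatorname{Var}\mathcal X_i\le\ell^2,\qquad \mathbb E\max_i|\mathcal X_i-\mathbb E\mathcal X_i|\le C\ell\sqrt{\log 2n}. \tag{4}$$

Let $W_{N,m}$ be the average of $\xi$ over each pixel of side $1/N$. We put

$$L=\log N,\qquad A=\mathbb E\|W_{N,1}\|_G,\qquad B=\sqrt{ML/2\pi}.$$

We use the following theorem [10, 12]. For independent standard Gaussians $g_x$, with $\partial E$ the edge boundary in $\mathbb Z^2$,

$$\mathbb E\max_{\emptyset\neq E\subset\{1,\dots,N\}^2}\frac{|\sum_{x\in E}g_x|}{|\partial E|}\asymp L^{3/4}.$$

The maximum may be restricted to connected sets. Pixel averaging, the coarea formula and extension by zero turn this into

$$cL^{3/4}\le A\le CL^{3/4}. \tag{5}$$

They give the same upper bound on a square, for fields with zero normal trace.

An *averaging at scale $r\le1$* is a kernel $\kappa(x,y)$ with $\int\kappa(x,y)\,dx=1$, with $|\kappa|\le\Lambda r^{-2}$, and with $\kappa=0$ for $|x-y|>\Lambda r$, where $\Lambda$ is fixed. Pixel averaging is one example. Another is convolution with $\rho_r=r^{-2}\rho(\cdot/r)$, where $\rho$ is a fixed smooth radial probability density supported in $D$.

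**Lemma 2.1.** *If $\kappa,\kappa'$ are averagings at scale $r$, then $\mathbb E\|\kappa\xi-\kappa'\xi\|_G\le C_\Lambda\sqrt{m+\log(1/r)}$. The same holds for $[\,\cdot\,]$.*

**Proof:** If $r$ is bounded below, use (3). Otherwise, cut the domain into squares $Q$ of side comparable to $r$. The function $(\kappa-\kappa')(\xi1_Q)$ has zero mean and is supported in a square of side $C_\Lambda r$. Its $L^2$ norm is $C_\Lambda$-Lipschitz in $\xi$, with mean at most $C_\Lambda\sqrt m$. Solve the divergence equation in each enlarged square by (3), with zero normal trace, and add the solutions. The supports have bounded overlap, so (4) concludes. ■

Summing over Fourier modes and using (4), we also have

$$\mathbb E\|\xi*\rho_r\|_{H^{-1}}=\sqrt{m\log(1/r)/2\pi}+O(\sqrt m). \tag{6}$$

### 2.3 A first bound for many channels

**Proposition 2.2.** *Let $n=2^k$ with $k\ge1$. On the unit square there is a field $q$ with zero normal trace and $\operatorname{div}q=W_{n,m}-\int W_{n,m}$, such that*

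$$\mathbb E\|q\|_\infty\le\sqrt{m\log n/2\pi}+C\big(\sqrt m+(\log n)^{3/4}\big).$$

**Proof:** We use Raviart–Thomas fields. In each pixel, the $i$-th column is an affine function of $x_i$ alone, and normal components are continuous across edges. Such a field is determined by its edge fluxes, and it remains of this type on any finer dyadic grid.

Let $Z_k$ be the least sup norm of a solution of this type, and let $z(k)=\mathbb EZ_k$. Averaging the normal component of an arbitrary solution over each edge loses at most a factor $\sqrt2$. Hence $Z_k$ is $C$-Lipschitz in $\xi$ by (3), and $z(k)\le Ck^{3/4}$ when $m\le4$ by (5).

(i) *A linear solution.* Let $\Gamma$ be the gradient of the Green function of $\mathbb R^2/2\mathbb Z^2$, so that $\Gamma(x)=x/(2\pi|x|^2)+O(1)$ near $0$. The Neumann kernel is $\sum_\sigma\Gamma(x-\sigma y)$, where $\sigma=\operatorname{diag}(\pm1,\pm1)$. Apply it to $\xi$ and take edge averages.

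Before averaging, the covariance of the $i$-th component of one channel is $\sum_\sigma\sigma_{ii}H_i(x-\sigma x')$, where

$$H_i(x)=\int\Gamma_i(y)\Gamma_i(x+y)\,dy=\frac1{4\pi}\log\frac1{|x|}+O(1)$$

and distances are periodic. For a pixel with center $x_0$, put $\ell_\sigma=-\log(|x_0-\sigma x_0|+1/n)$. The variances on a vertical and a horizontal edge of this pixel add up to

$$\frac1{4\pi}\sum_\sigma(\operatorname{tr}\sigma)\,\ell_\sigma+O(1)=\frac{\ell_I-\ell_{-I}}{2\pi}+O(1)\le c_0k+C,\qquad c_0=\frac{\log2}{2\pi}.$$

The sup norm is reached at a pixel corner, so (4) gives

$$z(k)\le\sqrt{m(c_0k+C)}+Ck. \tag{7}$$

(ii) *A recursion.* Let $q^c$ be optimal on the grid $2^k$. In each of its pixels $Q$, the columns of $q^c$ lie in a subspace of $\mathbb R^m$ of dimension at most 4. Let $\Pi_Q$ be the orthogonal projection onto this subspace.

Divide $Q$ into $4^{k'}$ pixels, and let $w_Q$ be the finer noise minus its mean on $Q$. It is independent of $q^c$. Let $q_Q$ and $\tilde q_Q$ be optimal on $Q$ for $w_Q$ and $\Pi_Qw_Q$. Then

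$$q^c+(I-\Pi_Q)q_Q+\tilde q_Q$$

defines a solution on the grid $2^{k+k'}$. Its first two terms are pointwise orthogonal. Conditionally on $q^c$, the third solves a problem with at most four channels. By (4),

$$z(k+k')\le\sqrt{z(k)^2+z(k')^2}+C(k+k')^{3/4}.$$

Thus $y(k)=z(k)/\sqrt k$ satisfies $y(k)\le\max\{y(\lfloor k/2\rfloor),y(\lceil k/2\rceil)\}+Ck^{1/4}$. Halve the index until it is comparable to $\sqrt k$, and then use (7). We obtain $y(k)\le\sqrt{mc_0}+C\sqrt{m/k}+Ck^{1/4}$. ■

## 3 The color norm of the noise: presentation and lower bound

### 3.1 Presentation

**Theorem 3.1.** *On the torus, with $F$ given by (2),*

$$\lim_{N\to\infty}\ \sup_{M\ge1}\left|\frac{\mathbb E\|W_{N,M}\|_G}{A\,F(B/A)}-1\right|=0.$$

*The variance of $\|W_{N,M}\|_G$ is bounded by an absolute constant.*

The variance bound follows from (3) and (4). For the limit, it suffices to treat a subsequence of an arbitrary sequence $(N,M)$ with $N\to\infty$. We may therefore assume that $B/A\to b\in[0,\infty]$. If $b=\infty$, the result follows from (6), Proposition 2.2 and Lemma 2.1.

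From now on $b<\infty$, so $M=O(\sqrt L)$. For $t\ge0$ we set

$$\xi_t=A^{-1}\,\xi*\rho_{N^{-t}}.$$

The symbol $o_N(1)$ denotes a quantity tending to zero in probability as $N\to\infty$, with all other parameters fixed. This limit is always taken first. Since $\sqrt L=o(A)$, Lemma 2.1 and (4) give two principles.

- **(P1)** Changing the averaging at scale $N^{-t}$ changes $\xi_t$ by a term whose expected norm tends to zero.
- **(P2)** Any $e^{O(L)}$ variables that are $C/A$-Lipschitz in $\xi$ lie simultaneously within $o_N(1)$ of their means.

Our goal is to prove that $\mathbb E\|\xi_1\|_G\to F(b)$ for $M$ channels.

**Definition 3.2.** Let $K\subset\mathbb R^{m\times2}$ be compact and convex, with $m=O(\sqrt L)$. The set may depend on $N$ but must remain bounded. Put

$$X_N(K,t)=\mathbb E\min_{q:D\to K}\big([\operatorname{div}q-\xi_t]+[q]\big),\qquad Y_N(K,t)=\mathbb E\min_{P:\mathbb T\to K}\|\operatorname{div}P-\xi_t\|_G.$$

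Let $X$ and $Y$ be their upper limits as $N\to\infty$. We call $K$ *$t$-admissible* if $X(K,t)=0$.

The term $[q]$ forces the local means of $q$ to vanish, which will allow us to add $q$ to a slowly varying field. By (P2), to bound $X$ it is enough to bound the minimum with probability tending to one.

**Lemma 3.3.** *Let $t>0$.*

(i) *$X_N(K,t)$ decreases when $K$ grows and is $C$-Lipschitz for the Hausdorff distance. It is invariant under orthogonal maps of the channels and of the plane. It is subadditive for products of sets on disjoint channels. The map $p\mapsto X_N(K-p,t)$ is convex.*

(ii) *If $K$ is $t$-admissible and $H$ is a fixed matrix with $\det H=1$, then $KH^T$ is $t$-admissible. Admissibility can be checked on any fixed smaller disc.*

(iii) *For $m\le M$, the ball $\mathcal B_{b\sqrt t+Ct^{3/4}}$ is $t$-admissible. For $m\le2$, so is $\mathcal B_\alpha$ with $\alpha=Ct^{3/4}$.*

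**Proof:** (i) Project, rotate, stack or average the competing fields.

(ii) Use the field $q(\varepsilon H^{-1}x)H^T$ with a small fixed $\varepsilon$. Then apply the invariance of white noise and (P1).

(iii) Cover $D$ by squares of side $\varepsilon$. On each one, take the optimal field of Proposition 2.2 with $n\asymp N^t$, divided by $A$. The resulting field $q$ has the required sup norm up to $o_N(1)$. Moreover $[\operatorname{div}q-\xi_t]=o_N(1)$, by (P1) and (3).

On a square $Q$ with center $x_Q$, we have $\int_Qq=-\int_Q\operatorname{div}q\otimes(x-x_Q)$. The mean of $q$ on $Q$ is therefore of order $\sqrt m/A=o_N(1)$. The Poincaré inequality on the squares gives $[q]\le C\varepsilon\|q\|_\infty+o_N(1)$. Let $\varepsilon\to0$. ■

### 3.2 From one range of scales to the next

**Lemma 3.4 (Gluing).** *For $s\ge0$ and $t>0$, with an absolute constant $C$,*

$$Y(K,s+t)\le Y(K',s)+C\limsup_N\ \sup_{p\in K'}X_N(K-p,t).$$

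**Proof:** Let $r=N^{-s}$ and $f=\xi_{s+t}$. Let $P_0$ be optimal in $Y_N(K',s)$, and put $P=P_0*\rho_r$. This field has values in $K'$ and Lipschitz constant $O(1/r)$.

Fix a small $\varepsilon$ and put $h=\varepsilon r$. Choose a partition of unity $\chi_i$ supported in discs $D_i$ of radius $h$ with bounded overlap, such that $|\nabla^j\chi_i|\le Ch^{-j}$ for $j\le2$. In a fixed $\varepsilon$-net of $K'$, choose $p_i$ nearest to the value of $P$ at the center of $D_i$.

There are $e^{O(L)}$ pairs consisting of a disc and a net point. By rescaling, (P1) and (4), there are fields $q_i:D_i\to K-p_i$ such that

$$[\operatorname{div}q_i-f]_{D_i}+h^{-1}[q_i]_{D_i}\le\Xi,\qquad \mathbb E\,\Xi\le\sup_{p\in K'}X_N(K-p,t)+o_N(1).$$

Set $\tilde P=\sum\chi_ip_i$ and $q=\sum\chi_iq_i$. Then $\tilde P+q$ has values in $K$, and $|\tilde P-P|=O(\varepsilon)$.

For a test function $u$, put $u^h=u*\rho_h$ and $w=u-u^h$. We have

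$$\langle\operatorname{div}q-f+f*\rho_h,u\rangle=\sum_i\langle\operatorname{div}q_i-f,\chi_iw\rangle+\sum_i\langle q_i,\,w\otimes\nabla\chi_i-\chi_i\nabla u^h\rangle.$$

Since $\|w\|_1\le h\|\nabla u\|_1$ and $\|\nabla^2u^h\|_1\le Ch^{-1}\|\nabla u\|_1$, this is at most $C\,\Xi\,\|\nabla u\|_1$. Consequently

$$\|\operatorname{div}(\tilde P+q)-f\|_G\le\|\operatorname{div}P_0-\xi_s\|_G+C\,\Xi+O(\varepsilon)+\|\xi_s*\rho_r-f*\rho_h\|_G.$$

The last term is negligible by (P1). Take expectations, let $N\to\infty$, and then let $\varepsilon\to0$. ■

For one channel, we write $r\xrightarrow{t}r'$ when $\mathcal B_{r'}-re_1$ is $t$-admissible. By Lemma 3.3(i), $X_N(\mathcal B_{r'}-p,t)$ is a nondecreasing function of $|p|$.

**Lemma 3.5 (Extraction).** *Let $s,t>0$. Suppose that, for noise with $m\le M$ channels, there are fields $P$ on $\mathbb T$ with $\operatorname{div}P=\xi_{s+t}-\int\xi_{s+t}$ and*

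$$|P|_{op}\le r'+o_N(1),\qquad \max_x|P*\rho_{N^{-s}}(x)|_{op}\ge r-o_N(1).$$

*Then $r\xrightarrow{t}r'$.*

**Proof:** Fix a small dyadic $\varepsilon$; constants may depend on $r'$. The following holds with probability tending to one.

For some $v$ in a fixed $\varepsilon$-net of the unit sphere of $\mathbb R^m$, the field $V=v^TP$ satisfies $\max|V*\rho_{N^{-s}}|\ge r-C\varepsilon$. Up to $C\varepsilon$, this convolution is a convex combination of the means $V_Q$ over dyadic squares of side comparable to $\varepsilon N^{-s}$. One such square therefore has $|V_Q|\ge r-C\varepsilon$.

Divide $Q$ into $\varepsilon^{-2}$ equal squares $Q'$. If the mean of $|V_{Q'}-V_Q|^2$ exceeds $\varepsilon^2$, then some $Q'$ has $|V_{Q'}|^2\ge|V_Q|^2+\varepsilon^2$. In that case replace $Q$ by $Q'$ and repeat. This stops after at most $C\varepsilon^{-2}$ steps, so the final side is comparable to $N^{-s}$, with constants depending on $\varepsilon$.

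Let $p=V_Q$, and rescale the disc inscribed in $Q$ to $D$. The field $q=V-p$ satisfies $[q]\le C\varepsilon$. Indeed, its means on the subsquares are controlled by (3), and the remainder by the Poincaré inequality. Up to $o_N(1)$, it takes values in $\mathcal B_{r'}-p$, and its divergence is the rescaled channel $v\cdot\xi_{s+t}$.

After rounding $p$ to an $\varepsilon$-net, there are only $e^{O(L)}$ possible triples $(Q,v,p)$. By (P1) and (P2), for every large $N$ there is a deterministic $p$ with $|p|\ge r-C\varepsilon$ and $X_N(\mathcal B_{r'}-p,t)\le C\varepsilon$. Lemma 3.3(i) then gives $X(\mathcal B_{r'}-re_1,t)\le C\varepsilon$. ■

### 3.3 One channel

The growth law in this subsection is a counterpart, for vector fields, of the scalar asymptotics in [7, 8, 15]. We prove the form that we need. As in [2], affine invariance is what produces the exponent $1/3$.

For one channel, $\mathbb E\|\xi_t\|_G$ is nondecreasing in $t$ up to $o_N(1)$, by convolution and (P1). After Helly's selection argument, we may assume that it converges for every $t>0$ to a nondecreasing function $R(t)$. We have $R(1)=1$, and $R(t)\asymp t^{3/4}$ by (5). Moreover,

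$$R(s)\xrightarrow{t}R(s+t),\qquad\text{and}\qquad R(s)\xrightarrow{t}r'\ \text{ implies }\ R(s+t)\le r'. \tag{8}$$

The first statement is Lemma 3.5 for an optimal field, whose convolution has norm at least $R(s)-o_N(1)$ by (P1). The second is Lemma 3.4. In particular, Lemma 3.3(iii) gives $R(s+t)-R(s)\le Ct^{3/4}$.

**Lemma 3.6 (Localization).** *Let $r$ lie in a compact subset of $(0,\infty)$, let $0\le h\le1$, and let $t$ be small enough. If $r\xrightarrow{t}r+h$, then the following set is $t$-admissible:*

$$\{q:\ |re_1+q|\le r+h+Ct^{5/4},\ \ |q|\le2t^{1/10}\}.$$

**Proof:** Let $q$ and $q^0$ be optimal for $\mathcal B_{r+h}-re_1$ and $\mathcal B_\alpha$, where $\alpha=Ct^{3/4}$. Since $[\operatorname{div}(q-q^0)]=o_N(1)$, we can write $q-q^0=\nabla^\perp\psi+o_N(1)$ uniformly on $D$, with $\psi(0)=0$. The functions $\psi$ are uniformly Lipschitz and $[\nabla^\perp\psi]=o_N(1)$. Hence $\|\psi\|_\infty=o_N(1)$ by Ascoli's theorem.

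Put $\varepsilon=t^{1/10}$ and $\vartheta=t^{1/2}$. On $D/2$ define

$$\phi(x)=\min_{|y|\le1/2}\big(\psi(x+y)+\varepsilon|y|\big),\qquad z=\nabla^\perp\phi,\qquad \tilde q=q^0+(1-\vartheta)z.$$

The minimizers satisfy $|y|=o_N(1)$. So, with probability tending to one, $|z|\le\varepsilon$, and at almost every point either $z=\nabla^\perp\psi$ or $|z|=\varepsilon$. A convex constraint on the gradient is preserved by an infimum of translates. Thus we also have $|re_1+z|\le r+h+2\alpha$.

Where $z=\nabla^\perp\psi$, we have $\tilde q=(1-\vartheta)q+\vartheta q^0+o_N(1)$. Therefore $|re_1+\tilde q|\le r+h+\vartheta\alpha+o_N(1)$. Where $|z|=\varepsilon$,

$$|re_1+(1-\vartheta)z|^2\le(r+h+2\alpha)^2-\vartheta(1-\vartheta)\varepsilon^2.$$

Since $\vartheta\varepsilon^2=t^{7/10}\gg\alpha$, this gives $|re_1+\tilde q|\le r+h$.

Finally, $|\tilde q|\le2\varepsilon$, $\operatorname{div}\tilde q=\operatorname{div}q^0$, and $[\tilde q]_{D/2}=o_N(1)$. ■

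**Proposition 3.7.** *We have $R(t)=t^{3/4}$. As $t\to0$, uniformly for $r$ in compact subsets of $(0,\infty)$, a set of the form*

$$\big\{q\in\mathbb R^2:\ 2rq_1+|q|^2\le\tfrac32r^{2/3}t+o(t),\ \ |q|\le2t^{1/10}\big\}$$

*is $t$-admissible.*

**Proof:** Let $r,r'$ lie in a compact subset of $(0,\infty)$, and suppose $r\xrightarrow{t}r+h$ with $0\le h\le Ct^{3/4}$. Put $h'=h+Ct^{5/4}$. On the set of Lemma 3.6,

$$q_1\le h',\qquad q_1+\frac{q_2^2}{2r}\le h'+Ch'^2.$$

Fix $\delta\in(0,1)$. Let $\mu=(1+\delta)(r/r')^{1/3}$, $\nu=(1+\delta)^{-3}$ and $q'=(\mu q_1,q_2/\mu)$. Then

$$|r'e_1+q'|-r'\le q_1'+\frac{|q'|^2}{2r'}\le\mu\Big(\nu\Big(q_1+\frac{q_2^2}{2r}\Big)+(1-\nu)q_1+Cq_1^2\Big)\le\mu(h'+Ch'^2).$$

For the last step, note that $(1-\nu)q_1+Cq_1^2\le0$ when $-2t^{1/10}\le q_1\le0$ and $t$ is small. By Lemma 3.3(ii),

$$r'\xrightarrow{t}r'+(1+\delta)(r/r')^{1/3}h+Ct^{5/4}. \tag{9}$$

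Combining (8) and (9), for $s,s'$ in a compact subset of $(0,\infty)$ and small $t$, we get

$$R(s')^{1/3}\big(R(s'+t)-R(s')\big)\le(1+\delta)R(s)^{1/3}\big(R(s+t)-R(s)\big)+Ct^{5/4}.$$

Sum over subdivisions of two intervals of equal length. Let $t\to0$, then $\delta\to0$, and exchange the two intervals. The continuous function $R^{4/3}$ has equal increments on them, so it is affine. Since $R(0+)=0$ and $R(1)=1$, we obtain $R(t)=t^{3/4}$.

Now (8) gives $1\xrightarrow{t}1+3t/4$. Apply (9), and then Lemma 3.6. ■

### 3.4 The lower bound

Let $\gamma_0$ be the solution, positive for $t>0$, of

$$\gamma_0'=\max\big(b^2/2,\ \tfrac32\gamma_0^{1/3}\big),\qquad\gamma_0(0)=0.$$

It equals $b^2t/2$ until $t=2b^4/27$, and $(\gamma_0^{2/3})'=1$ afterwards. Hence

$$\gamma_0(1)^{2/3}=\max_{0\le s\le1}\big((b^2s/2)^{2/3}+1-s\big). \tag{10}$$

This equals $1+b^4/27$ if $b^4\le27/2$. Otherwise $\gamma_0(1)=b^2/2$.

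In the first range, put $y=b^{4/3}/3$, so that $y<1$. The inequality $b^2\ge\gamma_0(1)$ reads $y^3-3y+1\le0$, that is, $y\ge2\sin(\pi/18)$. Thus, in all cases,

$$F(b)^2=\max\big(b^2,\gamma_0(1)\big). \tag{11}$$

**Proposition 3.8.** *For $M$ channels, $\liminf\mathbb E\|\xi_1\|_G\ge F(b)$.*

**Proof:** Pass to a subsequence along which the lower limit $\lambda$ is a limit. It is finite by Proposition 2.2. Keeping one channel gives $\lambda\ge1$, which settles the case $b=0$. Also $\lambda\ge b$ by (6).

Let $b>0$ and $0<s<1$, and let $P$ be an optimal field. By (6), (P1) and (P2),

$$\|P*\rho_{N^{-s}}\|_2\ge\|\xi_1*\rho_{N^{-s}}\|_{H^{-1}}=b\sqrt s+o_N(1).$$

A matrix with two columns satisfies $|p|_{op}\ge|p|/\sqrt2$. Lemma 3.5 therefore gives $b\sqrt{s/2}\xrightarrow{1-s}\lambda$.

By Proposition 3.7, $b\sqrt{s/2}=R\big((b^2s/2)^{2/3}\big)$. So (8) yields

$$\lambda^{4/3}\ge(b^2s/2)^{2/3}+1-s.$$

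We conclude by (10) and (11). ■

## 4 Construction of an optimal field

### 4.1 Two channels

We show that two channels can absorb their noise with almost no displacement along a prescribed matrix of rank two. The first lemma combines positivity with a weak type estimate, a device used by De Philippis and Rindler [9]. A bar denotes the mean.

**Lemma 4.1.** *Let $|g|\le1$ on $\mathbb R^2/4\mathbb Z^2$, and let $0<\eta<1/2$. There is a periodic Lipschitz vector field $\psi$ with*

$$|\nabla\psi|\le C\log(1/\eta),\qquad\operatorname{div}\psi\ge g-\bar g-\eta.$$

**Proof:** The set $\{\operatorname{div}\psi-\nu:\ |\nabla\psi|\le k,\ \nu\ge0\}$ is convex and weak-* closed in $L^\infty$. Suppose that it does not contain $g-\bar g-\eta$. Separation gives $\mu\in L^1$ with $\mu\ge0$, $\bar\mu=1$ and

$$\overline{|\mu-1|}>\eta+ke,\qquad e=\sup_{|\nabla\psi|\le1}\overline{\mu\operatorname{div}\psi}.$$

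By Hahn–Banach, $\nabla\mu=\operatorname{div}E$ for a matrix measure $E$ of mass at most $Ce$. Mollify $\mu$ and $E$ slightly, keeping the strict inequality.

We have $\mu-1=\Delta^{-1}\operatorname{div}\operatorname{div}E$. The Calderón–Zygmund weak $(1,1)$ inequality [18] gives $|\{|\mu-1|>y\}|\le Ce/y$. Since $(1-\mu)_+\le1$,

$$\overline{|\mu-1|}=2\,\overline{(1-\mu)_+}\le\eta+C\int_{\eta/2}^1\frac ey\,dy.$$

This is a contradiction when $k$ is a large enough multiple of $\log(1/\eta)$. ■

**Proposition 4.2.** *Let $a_1,a_2$ lie in a compact subset of $(0,\infty)$. For $t$ small enough, the set*

$$K=\{q\in\mathbb R^{2\times2}:\ a_1q_{11}+a_2q_{22}\le t^2,\ \ |q|\le t^{2/3}\}$$

*satisfies $X(K,t)\le t^2$.*

**Proof:** Let $q^0$ be optimal for $\mathcal B_\alpha$ with two channels. Write $a_1q^0_{11}+a_2q^0_{22}=\beta g$, with $\beta=Ct^{3/4}$ and $|g|\le1$. Extend $g$ by zero outside $D$. Since $[q^0]=o_N(1)$, the function $g$ tends weakly to zero in probability.

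Apply Lemma 4.1 with $\eta=t^6$, and put $\phi=\psi-\psi*\rho_{t^2}$. The function $\nu=\operatorname{div}\psi-g+\bar g+\eta$ is nonnegative with mean $\eta$, so $\nu*\rho_{t^2}\le Ct^2$. Therefore

$$\operatorname{div}\phi=g-g*\rho_{t^2}+\nu-\nu*\rho_{t^2}\ge g-Ct^2-o_N(1).$$

Define

$$q=q^0-\beta\begin{pmatrix}\partial_2\phi_2/a_1&-\partial_1\phi_2/a_1\\-\partial_2\phi_1/a_2&\partial_1\phi_1/a_2\end{pmatrix}.$$

Then $\operatorname{div}q=\operatorname{div}q^0$ and $|q|\le C\beta\log(1/t)$. Moreover,

$$a_1q_{11}+a_2q_{22}=\beta(g-\operatorname{div}\phi)\le C\beta t^2+o_N(1),$$

$$[q]\le C\beta\|\phi\|_\infty+o_N(1)\le C\beta t^2\log(1/t)+o_N(1).$$

These bounds give the result for small $t$. ■

### 4.2 The upper bound

**Proposition 4.3.** *For $M$ channels, $\limsup\mathbb E\|\xi_1\|_G\le F(b)$.*

**Proof:** Adding two channels does not change $b$ and cannot decrease the norm, so we assume $M\ge3$. Fix $\lambda>F(b)$.

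(i) *A growing family of convex sets.* For $\delta>0$, define $\gamma$ and $\theta$ on $[0,1]$ by

$$\gamma'=\delta+\max\big(b^2/2,\tfrac32\gamma^{1/3}\big),\quad\gamma(0)=\delta,\qquad\theta(t)=\lambda^2-(b^2+\delta)(1-t).$$

The function $\gamma$ is convex and tends to $\gamma_0$ as $\delta\to0$. By (11), for small $\delta$ we have $\gamma<\theta$ at both endpoints, and hence on all of $[0,1]$. Fix such a $\delta$.

For a large $k$ and symmetric $2\times2$ matrices $S$, put

$$\Psi_t(S)=\operatorname{tr}e^{k(S-\gamma(t)I)}+e^{k(\operatorname{tr}S-\theta(t))},\qquad K_t=\{p\in\mathbb R^{M\times2}:\ \Psi_t(p^Tp)\le1\}.$$

This is a smooth version of the two constraints $|p|_{op}^2\le\gamma$ and $|p|^2\le\theta$. Expanding the exponentials in powers of Schatten norms shows that $K_t$ is convex. Also $K_t\subset\mathcal B_\lambda$, and $0\in K_0$ for large $k$.

We claim that, for a suitable $k$ and all small $\tau$,

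$$\limsup_N\ \sup_{p\in K_t}X_N(K_{t+\tau}-p,\tau)\le\tau^2\qquad(0\le t\le1-\tau). \tag{12}$$

Given this claim, take $1/\tau$ to be an integer. Starting from $Y(K_0,0)=0$, apply Lemma 3.4 exactly $1/\tau$ times. We get $Y(K_1,1)\le C\tau$. Letting $\tau\to0$ gives $\limsup\mathbb E\|\xi_1\|_G\le\lambda$, as required.

(ii) *Reduction to two channels.* By Lemma 3.3(i), we only need to consider boundary points $p$ whose first two rows form $\operatorname{diag}(s_1,s_2)$, with $s_1\ge s_2\ge0$, and whose other rows vanish. The dependence on $(s_1,s_2)$ is uniformly Lipschitz, so we may fix this pair before letting $N\to\infty$. Put

$$\omega_i=e^{k(s_i^2-\gamma)},\qquad\omega_0=e^{k(s_1^2+s_2^2-\theta)},\qquad c_i=\omega_i+\omega_0\qquad(i=1,2).$$

Then $\omega_0+\omega_1+\omega_2=1$ and $\nabla\Psi_t(p^Tp)=k\operatorname{diag}(c_1,c_2)$. For fixed $k$, the numbers $c_i$ are bounded away from zero.

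For the last $M-2$ channels, we use the set of matrices $w$ whose columns satisfy

$$c_1|w^1|^2+c_2|w^2|^2\le\sqrt{c_1c_2}\,\big(b\sqrt\tau+C\tau^{3/4}\big)^2.$$

It is $\tau$-admissible by Lemma 3.3(ii) and (iii).

For the first two channels, we will choose a set of increments $q$ that shrinks to $0$ with $\tau$. Put $P=\operatorname{diag}(s_1,s_2)+q$. Taylor's formula gives, uniformly,

$$\Psi_{t+\tau}(P^TP+w^Tw)\le\Psi_t(P^TP)+k\tau\Big(b^2\sqrt{c_1c_2}-\gamma'(\omega_1+\omega_2)-\theta'\omega_0\Big)+o(\tau). \tag{13}$$

By subadditivity, it remains to find such a set with $X\le\tau^2$ on which the right-hand side is at most 1. We distinguish two cases, using a small $\sigma>0$ that is chosen in (iv).

(iii) *The case $s_2\ge\sigma$.* Use Proposition 4.2 with $a_i=s_ic_i$. Then

$$\Psi_t(P^TP)\le1+2k\tau^2+O(\tau^{4/3}).$$

We have $\sqrt{c_1c_2}\le(\omega_1+\omega_2)/2+\omega_0$, so the parenthesis in (13) is at most $-\delta$. The right-hand side of (13) is thus below 1 for small $\tau$.

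(iv) *The case $s_2<\sigma$.* Let $\mu=\min\{\delta,\min(\theta-\gamma)\}$, and require $\sigma^2\le\mu/2$. Since $s_1^2\le\gamma$, both $\omega_0$ and $\omega_2$ are at most $e^{-k\mu/2}$. For large $k$, it follows that $\omega_1\ge1/2$ and $s_1^2\ge\delta/2$.

Fix a small $\varepsilon>0$. For the first row $q_{1\cdot}$, apply Proposition 3.7 with $r=s_1/(1+\varepsilon)$. We obtain an admissible set on which $|q_{1\cdot}|\le2\tau^{1/10}$ and

$$2s_1q_{11}+|q_{1\cdot}|^2\le\tfrac32(1+\varepsilon)\gamma^{1/3}\tau-\varepsilon|q_{1\cdot}|^2+o(\tau). \tag{14}$$

For the second row, take an area-preserving image of $\mathcal B_{C\tau^{3/4}}$ on which

$$|q_{21}|\le C\sigma^{1/3}\tau^{1/2},\qquad|q_{22}|\le C\sigma^{-1/3}\tau.$$

It is admissible by Lemma 3.3.

Let $J=PP^T-\operatorname{diag}(s_1^2,s_2^2)$. The entry $J_{11}$ is the left-hand side of (14). For small $\tau$, the other entries satisfy

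$$|J_{22}|\le C\sigma^{2/3}\tau,\qquad J_{12}^2\le C\sigma^{2/3}\tau+C\sigma^2|q_{1\cdot}|^2.$$

The matrices $PP^T$ and $P^TP$ have the same eigenvalues. Therefore

$$\Psi_t(P^TP)\le1+k(c_1J_{11}+c_2J_{22})+C_k|J|^2.$$

Here $1/2\le c_1\le1$. The function $y\mapsto kc_1y+C_ky^2$ increases near zero, so we may replace $J_{11}$ by its upper bound (14). If $\sigma$ and $\tau$ are small, the negative term $-kc_1\varepsilon|q_{1\cdot}|^2$ absorbs the terms in $\sigma^2|q_{1\cdot}|^2$ and $|q_{1\cdot}|^4$. The right-hand side of (13) is then at most

$$1+k\tau\Big(\tfrac32(1+\varepsilon)\gamma^{1/3}+b^2\sqrt{c_2}-\gamma'\omega_1+C_k\sigma^{2/3}\Big)+o(\tau).$$

Recall that $\gamma'\ge\delta+\frac32\gamma^{1/3}$. In the present case, $c_2\to0$ and $\omega_1\to1$ uniformly as $k\to\infty$. Choose first $\varepsilon$ small, then $k$ large, and then $\sigma$ small. The parenthesis is then at most $-\delta/2$. This proves (12). ■

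Propositions 3.8 and 4.3 complete the proof of Theorem 3.1.

## 5 Applications to the color ROF and OSV models

### 5.1 The ROF threshold

Consider a periodic $N\times N$ image with pixels of side 1. Suppose that it is a constant color plus independent Gaussian noise of variance $\sigma^2$ in each pixel and channel. By rescaling, its $G$ norm has the law of $\sigma\|W_{N,M}\|_G$.

**Corollary 5.1.** *Let $\varepsilon>0$. As $N\to\infty$, uniformly in $M$, the probability that the minimizer of (1) is constant tends to one if $\lambda\ge(1+\varepsilon)\sigma AF(B/A)$. It tends to zero if $\lambda\le(1-\varepsilon)\sigma AF(B/A)$.*

**Proof:** The minimizer is constant exactly when $\|f\|_G\le\lambda$, since the proof of [11, Theorem 3.1] applies on the torus. Use Theorem 3.1 and Chebyshev's inequality. ■

If $M=o(\sqrt{\log N})$, and in particular for RGB images, this threshold is asymptotically the grayscale threshold $\sigma A$. The whole factor $\sqrt M$ of the channelwise bound disappears.

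### 5.2 Comparison with the OSV norm

**Corollary 5.2.** *On the torus, for any $M=M(N)$,*

$$\frac{\|W_{N,M}\|_{H^{-1}}}{\|W_{N,M}\|_G}-\frac{B/A}{F(B/A)}\longrightarrow0\quad\text{in probability}.$$

*The ratio of the two norms tends to one in probability if and only if $\liminf B/A\ge b_*$.*

**Proof:** By (4), (6) and Lemma 2.1, $\|W_{N,M}\|_{H^{-1}}=B+(A+B)\,o_N(1)$. Apply Theorem 3.1, and note that $F(b)>b$ for $b<b_*$. ■

The Hilbert approximation is thus exact to leading order on white noise once $M\ge2\pi b_*^2A^2/\log N$. By (5), this number of channels is of order $\sqrt{\log N}$.

**Remark 5.3.** Our results express the color norm through the grayscale quantity $A$, which we do not evaluate beyond (5). They are proved for periodic images, whereas [11] uses a zero normal trace. The proof gives no rate of convergence.
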